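# When Does Interpolation Improve Robustness? Sharp Guarantees for Data Augmentation on Wasserstein Geodesics

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu et al. (2023) gave a sufficient condition for independent samples from the Wasserstein geodesic between two Gaussian classes to lower the robust error of the averaging classifier. We replace it by sharp results. (1) We find the exact threshold between helpful and harmful locations on the geodesic. It is the same for every attack norm and dimension, and the geodesic may be estimated from data that include the training set. (2) We bound the failure probability from above and below at all sample sizes. For Euclidean attacks, the number of augmented samples needed drops from nearly $n_0^3$ to order $n_0/d$, with $n_0$ training samples in dimension $d$. For $\ell_\infty$ attacks, the bounds show that the earlier statement is false as written, and they correct it. (3) We remove the need for fresh data. Moving the training points along a geodesic for the $\ell_\infty$ ground metric improves $\ell_\infty$ robustness with probability $1-\exp(-\Omega(d))$ for every $n_0$, provided the population mean direction has robust error at most $1/2$ and is not already nearly optimal.

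## 1 Introduction

Accurate classifiers can be fooled by small perturbations of their inputs. In a Gaussian model, Schmidt et al. (2018) showed that resisting such perturbations can require many more samples than ordinary classification. This makes synthetic training data attractive.

Zhu et al. (2023) draw such data from the Wasserstein geodesic joining the classes $\mathcal N(\pm\mu,\sigma^2I)$. Its points are the laws $\mathcal N(\pm r\mu,\sigma^2I)$ with $r\in[0,1]$. Their Theorem 4.3 adds $n_1$ independent geodesic samples to $n_0$ training samples. It asserts that the robust error does not increase, with a probability that tends to one as $n_1\to\infty$.

That theorem requires $n_1\log^2n_1\ge n_0^3/\sigma^2$, whereas the accompanying experiments typically use $n_1=n_0$. It has no converse, and it assumes access to the true geodesic. This leaves a basic question open: *exactly when does geodesic augmentation help, and can it help without fresh data?*

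### 1.1 Related Work

**Robustness in the Gaussian model.** Carmon et al. (2019) and Deng et al. (2021) prove that unlabeled data improve robustness. Bhagoji et al. (2019) identify the optimal robust classifier, which for $\ell_\infty$ attacks is the soft-thresholded mean. Dan et al. (2020) prove that its plug-in version has excess risk $O_P(d/n_0)$. The large-sample case of our Theorem 4.5 rests on their observation. The small-sample case, where the mean cannot be estimated accurately, needs a different argument.

**Learning with synthetic data.** Ouyang et al. (2022) study pseudo-labeled synthetic data whose mean is a multiple of $\mu$. De Silva et al. (2023) compute the expected error after pooling shifted data in one dimension. El Firdoussi et al. (2024) find the asymptotic standard accuracy of ridge classifiers trained on real and generated data. These results concern error bounds, expectations or limits. We know of no earlier sharp bound on the probability that geodesic augmentation lowers the robust error.

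**Gaussian comparison.** Comparing estimators by the probability that one beats the other goes back to Pitman (1937). We use the dilation argument of Landau and Shepp (1970), Ehrhard's inequality (1983), the rotation argument of Maurey and Pisier (Pisier, 1986), and the law of a ratio of correlated variances (Finney, 1938). Fogarty (2026) compares the tails of quasiconvex functions of two Gaussian vectors above the median. Our Theorem 4.1 compares two dependent vectors directly and uses both sides of the median.

### 1.2 Contributions

For the true geodesic, the threshold is
$$r_*=\frac1{1+\sqrt{1+n_1/n_0}}.$$
Theorem 4.1 proves this for every norm and extends it to estimated geodesics. Theorem 4.3 gives an exponential failure bound for every norm, with a matching lower bound on every regular instance. Theorem 4.4 gives two-sided bounds for Euclidean attacks on all instances. Theorem 4.5 proves a strict improvement using only the training sample.

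## 2 Preliminaries

**Gaussian model.** Let $d\ge2$, $\mu\in\mathbb R^d\setminus\{0\}$ and $\sigma>0$. The label $Y$ is uniform on $\{-1,1\}$, and $X\mid Y\sim\mathcal N(Y\mu,\sigma^2I)$. We write $|\cdot|$ for the Euclidean norm and $e=\mu/|\mu|$. The standard normal density, distribution function and upper tail are $\varphi$, $\Phi$ and $Q$.

**Robust error.** The attacker adds any vector from $K=\{z:\|z\|\le\epsilon\}$, where $\|\cdot\|$ is an arbitrary norm. Put
$$h(\theta)=\max_{z\in K}\langle z,\theta\rangle,\qquad N(\theta)=\langle\mu,\theta\rangle-h(\theta),\qquad M(\theta)=\frac{N(\theta)}{|\theta|}.$$
Up to a null set, the attacker defeats $x\mapsto\operatorname{sign}\langle\theta,x\rangle$ exactly when $Y\langle\theta,X\rangle\le h(\theta)$. The robust error is therefore
$$\mathbb{PE}(\theta)=Q(M(\theta)/\sigma).$$
We call $M$ the *margin*, set $M(0)=0$, and write
$$M_0=M(\mu),\qquad M^*=\max_{|\theta|=1}M(\theta),\qquad L=|\mu|+\max_{z\in K}|z|.$$
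The function $N$ is concave, positively homogeneous, superadditive and $L$-Lipschitz.

**Wasserstein geodesics.** For any ground norm, the $W_2$ distance between $\mathcal N(\nu,\sigma^2I)$ and $\mathcal N(\nu',\sigma^2I)$ is the norm of $\nu-\nu'$. Translation attains this value, and Jensen's inequality shows that no coupling does better. Hence every shortest path of means gives a Wasserstein geodesic.

## 3 Robustness by interpolation

The training set is $(X_i,Y_i)_{i\le n_0}$ and the augmented set is $(\tilde X_i,\tilde Y_i)_{i\le n_1}$, with $n_0,n_1\ge1$. We compare the same two estimators as Zhu et al.:
$$\hat\theta_{\rm org}=\frac1{n_0}\sum_{i\le n_0}Y_iX_i,\qquad \hat\theta_{\rm aug}=\frac{\sum_{i\le n_0}Y_iX_i+\sum_{i\le n_1}\tilde Y_i\tilde X_i}{n_0+n_1}.$$

### 3.1 Data augmentation: Euclidean geodesics

Let $\tilde\mu=\frac1n\sum_{i\le n}Y_iX_i$ be computed from $n\ge n_0$ samples that include the training set. Given these samples, the augmented data are i.i.d., with uniform labels and $\tilde X\mid\tilde Y\sim\mathcal N(\tilde Yr\tilde\mu,\sigma^2I)$ for a fixed $r\in[0,1]$. We allow $n=\infty$, meaning $\tilde\mu=\mu$. Define
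$$m=\frac{n_1}{n_0},\qquad q=1-\frac{n_0}n,\qquad r_*=\frac1{q+\sqrt{q^2+qm}}\in(0,\infty].$$
The setting of Zhu et al. is $q=1$. Also put
$$a_0=\frac{\sqrt{n_0}\,|\mu|}\sigma,\qquad s^2=1-q+\frac{q+m}{(1+rm)^2},\qquad \chi=1-q+\frac q{1+rm}.$$

**Proposition 3.1.** *Suitable positive multiples $U$ of $\hat\theta_{\rm org}$ and $V$ of $\hat\theta_{\rm aug}$ are jointly Gaussian, with common mean $a_0e$, covariances $I$ and $s^2I$, and cross-covariance $\chi I$. Moreover, $0<\chi\le\min(1,s^2)$, $\chi<s$, and $1-s^2$ has the sign of $r-r_*$.*

The proof is in Appendix A.2.

### 3.2 Data augmentation: geodesics for the attack metric

The second scheme uses no fresh data. Write $\hat\mu=\hat\theta_{\rm org}$ and $\sigma_0=\sigma/\sqrt{n_0}$. Fix $D\ge1$, and let $A=52D^2$ and $\eta=\exp(-A^2/2)/(6AD)$. Define $\nu\in\mathbb R^d$ by
$$\nu_j=\begin{cases}\operatorname{sign}(\hat\mu_j)\,(|\hat\mu_j|-\epsilon)_+,&\text{if }|\hat\mu|\ge50D^2\sigma_0\sqrt d,\\[2pt] \tfrac12\hat\mu_j\,\mathbf 1\{|\hat\mu_j|>\min(\eta\sigma_0,\tfrac12\|\hat\mu\|_\infty)\},&\text{otherwise.}\end{cases}$$

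In both cases $\|\hat\mu-\nu\|_\infty+\|\nu\|_\infty=\|\hat\mu\|_\infty$. Thus $\hat\mu\to\nu\to-\nu\to-\hat\mu$ is a shortest path in $\ell_\infty$. The laws $\mathcal N(\pm\nu,\sigma^2I)$ are therefore a symmetric pair on a Wasserstein geodesic between the fitted classes. We move each training point by the corresponding optimal map:
$$\tilde X_i=X_i+Y_i(\nu-\hat\mu),\qquad \tilde Y_i=Y_i. \tag{1}$$
Here $n_1=n_0$ and $\hat\theta_{\rm aug}=(\hat\mu+\nu)/2$.

## 4 Theoretical analysis

**Problem set-up.** Sections 4.1 and 4.2 concern the scheme of Section 3.1. To cover both sides of the threshold at once, let
$$(\theta_+,\theta_-)=\begin{cases}(\hat\theta_{\rm aug},\hat\theta_{\rm org}),&r\ge r_*,\\(\hat\theta_{\rm org},\hat\theta_{\rm aug}),&r<r_*.\end{cases}$$
Let $a\le b$ be the numbers $a_0$ and $a_0/s$ in increasing order. Set
$$\rho=\frac\chi s,\quad\gamma=\sqrt{1-\rho^2},\quad R_x=\sqrt{x^2+d},\quad\Delta=\frac{b-a}\gamma,\quad\Lambda=\frac{d\,\Delta}{R_aR_b}.$$
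For $q=1$ and $r>r_*$, substitution gives
$$a=\frac{|\mu|}\sigma\sqrt{n_0},\qquad b=\frac{|\mu|}\sigma\,\frac{n_0+rn_1}{\sqrt{n_0+n_1}},\qquad\Delta=\frac{|\mu|}\sigma\sqrt{n_1}\,(r-r_*). \tag{2}$$
All proofs are in the Appendix.

### 4.1 The threshold on the geodesic

A constant classifier has robust error $1/2$. In the next theorem only, we treat all larger errors as equally bad and use $\overline{\mathbb{PE}}=\min(\mathbb{PE},1/2)$.

**Theorem 4.1.** *For every attack norm and all values of the parameters,*
$$P\big(\overline{\mathbb{PE}}(\theta_+)\le\overline{\mathbb{PE}}(\theta_-)\big)\ge\tfrac12 .$$
*Thus augmentation strictly increases $\overline{\mathbb{PE}}$ with probability at most $1/2$ if $r\ge r_*$, and strictly decreases it with probability at most $1/2$ if $r<r_*$.*

**Remark.** For the true geodesic, every $r\ge1/2$ is above the threshold, even when $n_1=1$. For $n_1=n_0$ the threshold is $\sqrt2-1$. If the geodesic is fitted to the training set alone, then $q=0$ and every location is below the threshold.

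### 4.2 The probability of improvement

**Definition 4.2 (Regular instance).** The pair $(\mu,K)$ is *$D$-regular* if $M_0\ge L/D$, $M^*-M_0\ge L/D$, and some $z_0\in K$ satisfies
$$h(e+x)\le\langle z_0,e+x\rangle+DL|x|^2\quad\text{for all }x.$$

The first two conditions say that the direction $\mu$ is robust but not optimally so. For $\ell_\infty$ attacks, the third holds whenever $\min_j|\mu_j|\ge|\mu|/(D\sqrt d)$. To see this, take $z_0=\epsilon\operatorname{sign}\mu$ and use $|u+t|\le\operatorname{sign}(u)(u+t)+t^2/(2|u|)$.

**Theorem 4.3.** *Let the attack norm be arbitrary and let $r\ne r_*$.*

*(i) If $M_0>0$, then with probability at least $1-7\exp(-c\Lambda^2M_0^2/L^2)$,*
$$M(\theta_+)-M(\theta_-)\ge\frac{M_0}{720}\cdot\frac{d(b-a)}{R_a^2R_b}>0,$$
*and hence $\mathbb{PE}(\theta_+)<\mathbb{PE}(\theta_-)$. Here $c>0$ is an absolute constant.*

*(ii) On every $D$-regular instance,*
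$$\exp\big(-C_D(1+\Lambda^2)\big)\le P\big(\mathbb{PE}(\theta_+)>\mathbb{PE}(\theta_-)\big)\le7\exp(-c\Lambda^2/D^2),$$
*where $C_D$ depends only on $D$.*

**Remark (a necessary and sufficient condition).** Along any sequence of $D$-regular instances with $r>r_*$, augmentation helps with probability tending to one if and only if $\Lambda\to\infty$. For $q=1$, $n_1=n_0$ and fixed $r>\sqrt2-1$, equation (2) gives $\Lambda\asymp\min(a_0,d/a_0)$. The condition then reads
$$1\ll n_0|\mu|^2/\sigma^2\ll d^2 .$$

**Remark (the earlier $\ell_\infty$ statement).** Take $\ell_\infty$ attacks with $\epsilon=1$ and $d$ even. Let half the coordinates of $\mu$ equal $1$ and half equal $3$. Then $M_0=3\sqrt{d/5}$, $M^*=\sqrt{2d}$ and $L=(1+\sqrt5)\sqrt d$, so the instance is $50$-regular. We always have $\Lambda\le\sqrt d$, by (5) below. The failure probability therefore stays bounded away from zero as $n_1\to\infty$, which contradicts Theorem 4.3 of Zhu et al. for $p=\infty$.

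The first step of their proof replaces $\|\theta\|_1/|\theta|$ by $\sqrt d$. This amounts to analysing a Euclidean attack. The next theorem settles that case.

**Theorem 4.4.** *For Euclidean attacks of any radius $\epsilon\ge0$, and all parameters with $r\ne r_*$,*
$$\frac1{16}\Big(1+\frac{66\Delta^2}{a^2+d}\Big)^{-\frac{d-1}2}\le P\big(\mathbb{PE}(\theta_+)\ge\mathbb{PE}(\theta_-)\big)\le2\Big(1+\frac{\Delta^2}{36(a^2+d)}\Big)^{-\frac{d-1}2}.$$
*The same bounds hold for the standard error and for the error under Gaussian smoothing.*

**Remark.** Take $q=1$ and fix $r>1/2$. By (2), up to rounding, the number of augmented samples that is necessary and sufficient for failure probability $\delta\le1/32$ is
$$n_1\asymp\Big(n_0+\frac{d\sigma^2}{|\mu|^2}\Big)\big(\delta^{-2/(d-1)}-1\big).$$
For fixed $\delta$ this has order $n_0/d+\sigma^2/|\mu|^2$. The earlier condition was nearly cubic in $n_0$.

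### 4.3 Data augmentation without fresh samples

**Theorem 4.5.** *Consider $\ell_\infty$ attacks, and assume $M_0\ge0$ and $M^*-M_0\ge L/D$. There is $c_D>0$, depending only on $D$, such that for all $d$, $n_0$ and $\sigma$ the augmentation (1) satisfies*
$$M(\hat\theta_{\rm aug})\ge M(\hat\theta_{\rm org})+c_DL$$
*with probability at least $1-3\exp(-c_Dd)$. On this event $\mathbb{PE}(\hat\theta_{\rm aug})<\mathbb{PE}(\hat\theta_{\rm org})$.*

**Remark.** A gap $M^*-M_0$ of order $L$ is necessary for such a gain, because $M(\hat\theta_{\rm org})\to M_0$ as $n_0\to\infty$. Samples from the true Euclidean geodesic cannot match this guarantee, however many are drawn. Indeed, on regular instances with $r>r_*$ and $a_0\ge d$ we have $\Lambda\le1$, so they increase the error with constant probability.

## 5 Conclusion and Future Work

Euclidean geodesic augmentation is governed by one threshold $r_*$, common to all attack norms. Its failure probability obeys matching bounds for Euclidean attacks and for regular instances of any norm. Geodesics for the $\ell_\infty$ metric improve $\ell_\infty$ robustness without additional data.

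All results concern the averaging classifier in the Gaussian model. The constants are not optimized, and $c_D$ in Theorem 4.5 is very small. We do not know whether the truncation in Theorem 4.1 can be dropped when $M_0>0$.

## References

- A. N. Bhagoji, D. Cullina, P. Mittal (2019). Lower bounds on adversarial robustness from optimal transport. arXiv:1909.12272.
- C. Borell (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30.
- Y. Carmon, A. Raghunathan, L. Schmidt, P. Liang, J. Duchi (2019). Unlabeled data improves adversarial robustness. *NeurIPS*.
- C. Dan, Y. Wei, P. Ravikumar (2020). Sharp statistical guarantees for adversarially robust Gaussian classification. arXiv:2006.16384.
- A. De Silva, R. Ramesh, C. E. Priebe, P. Chaudhari, J. T. Vogelstein (2023). The value of out-of-distribution data. arXiv:2208.10967.
- Z. Deng, L. Zhang, A. Ghorbani, J. Zou (2021). Improving adversarial robustness via unlabeled out-of-domain data. arXiv:2006.08476.
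- A. Ehrhard (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* 53.
- A. El Firdoussi et al. (2024). Maximizing the potential of synthetic data: insights from random matrix theory. arXiv:2410.08942.
- D. J. Finney (1938). The distribution of the ratio of estimates of the two variances in a sample from a normal bi-variate population. *Biometrika* 30.
- C. B. Fogarty (2026). Gaussian comparison above the median. arXiv:2607.06874.
- H. J. Landau, L. A. Shepp (1970). On the supremum of a Gaussian process. *Sankhyā A* 32.
- G. V. Livshyts (2021). On a conjectural symmetric version of Ehrhard's inequality. arXiv:2103.11433.
- Y. Ouyang, L. Xie, G. Cheng (2022). Improving adversarial robustness by contrastive guided diffusion process. arXiv:2210.09643.
- G. Pisier (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
- E. J. G. Pitman (1937). The "closest" estimates of statistical parameters. *Proc. Cambridge Philos. Soc.* 33.
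- L. Schmidt, S. Santurkar, D. Tsipras, K. Talwar, A. Mądry (2018). Adversarially robust generalization requires more data. *NeurIPS*.
- J. Zhu, J. Qiu, A. Guha, Z. Yang, X. Nguyen, B. Li, D. Zhao (2023). Interpolation for robust learning: data augmentation on Wasserstein geodesics. arXiv:2302.02092.

## Appendix A: Theoretical results

### A.1 Gaussian tools

The letters $Z,Z',Z_i$ denote independent standard Gaussian vectors, and $\xi,\xi'$ denote independent standard normal variables. We use two classical theorems.

- **Isoperimetry** (Borell, 1975). If $P(Z\in C)=\Phi(x)$, the $t$-neighbourhood of $C$ has probability at least $\Phi(x+t)$.
- **Ehrhard's inequality.** The map $C\mapsto\Phi^{-1}(P(Z\in C))$ is concave under Minkowski combinations of convex sets.

For $Z\in\mathbb R^j$ and fixed $x\in\mathbb R^j$,
$$P(|Z|>2\sqrt j)\le\exp(-j/2),\qquad P\Big(|x+Z|^2\le\frac{|x|^2+j}4\Big)\le\exp\Big(-\frac{|x|^2+j}8\Big). \tag{3}$$
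The first bound is Gaussian concentration. The second follows from Markov's inequality and $E\exp(-|x+Z|^2/2)=2^{-j/2}\exp(-|x|^2/4)$.

Applying Cauchy–Schwarz to the likelihood ratio gives, for every Borel set $B$,
$$P(x+Z\in B)^2\le\exp(|x|^2)\,P(Z\in B). \tag{4}$$
Together with the usual tail bound, this yields $\frac14\exp(-u^2)\le Q(u)\le\frac12\exp(-u^2/2)$ for $u\ge0$.

**Lemma A.1.** *If $C$ is convex, $P(Z\in C)=\Phi(x)$ and $\lambda\ge1$, then $P(Z\in\lambda C)\ge\Phi(\lambda x)$.*

The case $x>0$ is due to Landau and Shepp. For related consequences of Ehrhard's inequality, see Livshyts (2021).

*Proof.* We may assume that $C$ is closed and $x$ is finite.

If $x>0$, then $C$ contains the centred ball of radius $x$. Otherwise it would lie in a half-space of probability less than $\Phi(x)$. Hence $\lambda C=C+(\lambda-1)C$ contains the $(\lambda-1)x$-neighbourhood of $C$, and isoperimetry applies.

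If $x\le0$, let $u(y)=\Phi^{-1}(P(y+Z\in\lambda C))$. This function is smooth, and it is concave by Ehrhard's inequality. We have $\varphi(u(0))\nabla u(0)=E[Z\mathbf 1\{Z\in\lambda C\}]$. Among sets of a given probability, half-spaces maximize the length of this vector, so $|\nabla u(0)|\le1$. Bounding $u$ by its tangent plane gives
$$\Phi(x)=E\,\Phi\big(u(\sqrt{\lambda^2-1}\,Z')\big)\le\Phi\bigg(\frac{u(0)}{\sqrt{1+(\lambda^2-1)|\nabla u(0)|^2}}\bigg).$$
The denominator is at most $\lambda$ and $x\le0$, so $u(0)\ge\lambda x$. ∎

### A.2 Proof of Proposition 3.1

Write $\tilde U=\sqrt{n_0}\,\tilde\mu/\sigma=a_0e+\sqrt{1-q}\,Z_0$ and $U=\sqrt{n_0}\,\hat\theta_{\rm org}/\sigma$. The difference $U-\tilde U$ is uncorrelated with $\tilde U$, so $U=\tilde U+\sqrt q\,Z_1$. With $w=1/(1+rm)$, the estimator $\hat\theta_{\rm aug}$ is a positive multiple of
$$V=w\big(U+rm\tilde U+\sqrt m\,Z_2\big)=\tilde U+w\big(\sqrt q\,Z_1+\sqrt m\,Z_2\big).$$
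This gives the stated means and covariances. Furthermore,
$$1-\chi=wm\,qr,\qquad s^2-\chi=w^2m(1-qr),\qquad1-s^2=w^2m(qmr^2+2qr-1).$$
The first two quantities are nonnegative and not both zero, so $\chi^2<s^2$. The third has the sign of $r-r_*$. ∎

**A normal form.** The margin is invariant under positive scaling. Dividing $V$ by $s$, we may therefore take
$$\theta_-=ae+G,\qquad\theta_+=be+H,$$
where $G,H$ are jointly Gaussian, each standard, with cross-covariance $\rho I$ and $0<\rho\le a/b$. It follows that
$$1-a/b\le1-\rho\le\gamma,\qquad\Lambda\le\Delta\le b,\qquad\Lambda\le d/R_a\le\sqrt d. \tag{5}$$
For a vector $x$, write $x_\parallel=\langle x,e\rangle$ and $x_\perp=x-x_\parallel e$.

### A.3 Proof of Theorem 4.1

**Step 1: Convexity.** For $0<t<1/2$,
$$\{\overline{\mathbb{PE}}\le t\}=\{\theta:N(\theta)>0,\ N(\theta)\ge\sigma Q^{-1}(t)|\theta|\}.$$
This set is convex, because $N$ is concave and $Q^{-1}(t)>0$. For other $t$ the sublevel set is empty or all of $\mathbb R^d$.

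**Step 2: Removing the dependence.** By Proposition 3.1, $(U,V)$ has the law of
$$\big(O+\sqrt{1-\chi}\,Z_1,\ O+\sqrt{s^2-\chi}\,Z_2\big),\qquad O=a_0e+\sqrt\chi\,Z_0.$$
Let $\alpha\le\beta$ be the coefficients of $Z_1$ and $Z_2$ in increasing order. Then $\beta>0$, and $\alpha$ is the coefficient belonging to $\theta_+$. Condition on $O$ and put $\ell(x)=\overline{\mathbb{PE}}(O+x)$. It suffices to prove $P(\ell(\alpha Z)\le\ell(\beta Z'))\ge1/2$.

**Step 3: Comparing quantiles.** Suppose $\alpha=0$. The convex set $\{\ell<\ell(0)\}$ misses the origin, so it lies in a half-space whose boundary contains the origin. The claim follows.

Suppose $\alpha>0$, and let $\lambda=\beta/\alpha$. Let $F$ be the distribution function of $\ell(\beta Z')$, and put $g(x)=\inf\{t:F(t)\ge\Phi(x)\}$. Then $g$ is nondecreasing and $g(\xi)$ has distribution function $F$. Lemma A.1, applied to $\beta^{-1}\{\ell\le t\}$, gives for every $t$
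$$P(\ell(\alpha Z)\le t)\ge\Phi\big(\lambda\Phi^{-1}(F(t))\big)=P\big(g(\xi'/\lambda)\le t\big).$$
Integrating with respect to $dF(t)$, we obtain
$$P\big(\ell(\alpha Z)\le\ell(\beta Z')\big)\ge P\big(g(\xi'/\lambda)\le g(\xi)\big)\ge P(\xi'/\lambda\le\xi)=\tfrac12.\qquad∎$$

### A.4 Proof of Theorem 4.3

Rescale $\mu,\epsilon,\sigma$ together so that $L=1$. Choose $z_0\in K$ with $\langle z_0,e\rangle=h(e)$. In part (ii), use the vector from Definition 4.2, which has this property.

The function $h_0=h-\langle z_0,\cdot\rangle$ is nonnegative and sublinear, and $h_0(e)=0$. Write $\mu-z_0=M_0e+v$, where $v\perp e$ and $|v|\le1$. Then
$$M(\theta)=\frac{M_0\theta_\parallel+\langle v,\theta\rangle-h_0(\theta)}{|\theta|}. \tag{6}$$

#### Part (i)

Put $J=d(b-a)/(R_a^2R_b)=\gamma\Lambda/R_a$. We first change the signal with the noise held fixed, and then exchange the noise.

**Step 1: Increasing the signal.** Let $\theta_x=xe+H$ and $y=|H_\perp|$. Consider the four conditions
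$$H_\parallel\ge-\frac{a+b}2,\qquad|H|\le2\sqrt d,\qquad y^2\ge\frac d8,\qquad\langle v,H\rangle\le\frac{M_0d}{72R_a}.$$
By (3) and the normal tail bound, they fail with probabilities at most
$$\exp(-b^2/8),\quad\exp(-d/2),\quad\exp(-d/16),\quad\exp\big(-M_0^2d^2/(2\cdot72^2R_a^2)\big).$$
By (5) and $M_0\le1$, each of these is at most $\exp(-c\Lambda^2M_0^2)$.

Assume all four conditions. The first gives $|\theta_b|\ge|\theta_a|$, and sublinearity gives $h_0(\theta_b)\le h_0(\theta_a)$. So the penalty $h_0(\theta)/|\theta|$ in (6) is no larger at $\theta_b$ than at $\theta_a$.

Let $\alpha>\beta$ be the angles that $\theta_a$ and $\theta_b$ make with $e$. The first condition also gives $\alpha+\beta\le\pi$. By (6),
$$M(\theta_b)-M(\theta_a)\ge(\cos\beta-\cos\alpha)\Big(M_0-\frac{\langle v,H\rangle}y\cot\frac{\alpha+\beta}2\Big).$$
We have $\sin\frac{\alpha+\beta}2\ge\sin\frac\alpha2\ge y/(2|\theta_a|)$ and $|\theta_x|\le\sqrt5R_x$. The second factor is therefore at least $M_0(1-16\sqrt5/72)\ge M_0/2$. The first factor satisfies
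$$\cos\beta-\cos\alpha\ge\sin\tfrac{\alpha+\beta}2\,\sin(\alpha-\beta)\ge\frac{y^2(b-a)}{2|\theta_a|^2|\theta_b|}\ge\frac J{180}.$$
Hence $M(be+H)-M(ae+H)\ge M_0J/360$.

**Step 2: Exchanging the noise.** Let $\Pi$ be the projection onto the Euclidean unit ball, and put $f(x)=N(\Pi(2(ae+x)/R_a))$. This function is $(2/R_a)$-Lipschitz. It equals $M(ae+x)$ when $|ae+x|\ge R_a/2$. By (3), this holds for both $G$ and $H$, except with probability at most $2\exp(-d/8)$.

Let $\phi=\arccos\rho\le2\gamma$ and $G_t=G\cos t+Z\sin t$, with $Z$ independent of $G$. Then $(G,G_\phi)$ has the law of $(G,H)$. For each $t$, the derivative $\dot G_t$ is standard Gaussian and independent of $G_t$. For smooth $f$,
$$f(G)-f(G_\phi)=-\int_0^\phi\langle\nabla f(G_t),\dot G_t\rangle\,dt.$$
Jensen's inequality now gives $E\exp(u(f(G)-f(H)))\le\exp(2u^2\phi^2/R_a^2)$ for all $u$. Mollification extends this to our $f$. By the Chernoff bound,
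$$P\big(f(G)-f(H)>M_0J/720\big)\le\exp\big(-M_0^2\Lambda^2/(32\cdot720^2)\big).$$

Outside the seven exceptional events of Steps 1 and 2, we have $M(be+H)-M(ae+G)\ge M_0J/720$. This proves (i), and with it the upper bound in (ii).

#### Part (ii)

For the lower bound, we show that a shift of length $O_D(\gamma(1+\Lambda))$ toward the optimal classifier makes up for the weaker signal.

**Step 1: A set of constant probability.** Let $p$ be a unit vector with $N(p)=M^*$. Since $|\mu|\le1$, we have $p_\parallel\ge\langle\mu,p\rangle\ge M^*\ge1/D$. Let $P_S$ be the orthogonal projection onto the span of $v$ and $p_\perp$. Define
$$\mathcal E=\big\{x:\ 1\le x_\parallel\le2,\ \ |P_Sx|\le1/D,\ \ \langle v,x\rangle\le0,\ \ |x_\perp-P_Sx|^2\le2d\big\}.$$
The span has dimension at most two. Independence, symmetry and Markov's inequality therefore give $P(G\in\mathcal E)\ge\pi_D$, for some $\pi_D>0$ depending only on $D$.

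Fix $G\in\mathcal E$, and now write $\theta_x=xe+G$, $y=|G_\perp|$ and $\ell=M(\theta_b)$. Then
$$y^2\le3d,\qquad|\langle v,G\rangle|\le1,\qquad\langle\theta_a,p\rangle\ge0,\qquad|\theta_a|\le5\max(a,\sqrt d),\qquad\ell\le M_0,$$
where the last inequality follows from (6).

**Step 2: The gain from the signal.** We claim that
$$|\theta_a|\,\big(\ell-M(\theta_a)\big)\le150D\gamma(1+\Lambda). \tag{7}$$

Suppose $a\le\sqrt d$. We have $|\theta_b|\ge|\theta_a|$, and both $N$ and the projection onto the ball of radius $|\theta_a|$ are $1$-Lipschitz. So the left side of (7) is at most
$$\min(b-a,2|\theta_a|)\le10\min(b-a,\sqrt d).$$
Since $R_a\le\sqrt{2d}$ and $R_b\le R_a+b-a$, we also have $\gamma\Lambda\ge\frac14\min(b-a,\sqrt d)$. This gives (7).

Suppose $a>\sqrt d$. The function $\zeta(u)=h_0(e+uG_\perp)$ is convex and satisfies $0\le\zeta(u)\le Du^2y^2$. Hence $0\le\zeta'(u)\le\zeta(2u)/u\le4Duy^2$ for almost every $u>0$. By (6) and $|M|\le1$, for almost every $u\in(0,1/a)$,
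$$\Big|\frac{\mathrm d}{\mathrm du}M(e+uG_\perp)\Big|\le1+4Duy^2+uy^2\le1+\frac{15Dd}a.$$
The vector $\theta_x$ is a positive multiple of $e+G_\perp/(x+G_\parallel)$. The left side of (7) is therefore at most
$$5a\Big(1+\frac{15Dd}a\Big)\Big(\frac1a-\frac1b\Big)\le5\gamma+150D\gamma\Lambda,$$
where we used (5) and $R_aR_b\le2ab$. This proves (7).

**Step 3: A compensating shift.** Let $t=151D^2\gamma(1+\Lambda)$. Since $\langle\theta_a,p\rangle\ge0$, we have $|\theta_a|\le|\theta_a+tp|\le|\theta_a|+t$. Superadditivity of $N$ gives
$$N(\theta_a+tp)-\ell\,|\theta_a+tp|\ge t\big(M^*-\max(\ell,0)\big)-|\theta_a|\big(\ell-M(\theta_a)\big).$$
The first term on the right is at least $t/D$, so the right side is positive by (7). Thus $M(ae+G+tp)>M(be+G)$ whenever $G\in\mathcal E$.

**Step 4: Change of measure.** Since $\rho>0$, the vectors $G$ and $H$ are conditionally i.i.d. given a common Gaussian component. Jensen's inequality gives $P(G\in\mathcal E,H\in\mathcal E)\ge\pi_D^2$. By exchangeability, $M(be+G)\ge M(be+H)$ on at least half of this event. Therefore
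$$P\big(M(ae+G+tp)>M(be+H)\big)\ge\pi_D^2/2.$$
Write $G=\rho H+\gamma Z$ and apply (4) to $(Z,H)$ with the shift $(tp/\gamma,0)$. This yields
$$P\big(M(ae+G)>M(be+H)\big)\ge\tfrac14\pi_D^4\exp(-t^2/\gamma^2)\ge\exp\big(-C_D(1+\Lambda^2)\big).\qquad∎$$

### A.5 Proof of Theorem 4.4

**Step 1: Reduction to two variables.** The Euclidean robust error, the standard error and the smoothed error are all strictly increasing functions of the angle between $\theta$ and $e$. Put $k=d-1$ and $W=|H_\perp|/|G_\perp|$. Comparing cotangents, the failure event is $W(a+G_\parallel)\ge b+H_\parallel$. Since $(G_\parallel,H_\parallel)$ is independent of $W$, we can write it as
$$\xi\sqrt{(W-\rho)^2+\gamma^2}+a(W-1)\ge\gamma\Delta, \tag{8}$$
with $\xi$ standard normal and independent of $W$.

**Step 2: The law of $W$.** Let $\tau=(W-1/W)/(2\gamma)$. For $w>0$, the quadratic form $|H_\perp|^2-w^2|G_\perp|^2$ has the law of $\lambda_1|Z|^2-\lambda_2|Z'|^2$ with $Z,Z'\in\mathbb R^k$. The positive numbers $\lambda_1,\lambda_2$ satisfy $\lambda_1-\lambda_2=1-w^2$ and $\lambda_1\lambda_2=w^2\gamma^2$. Hence
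$$P(W>w)=P(|Z|/|Z'|>w_0),\qquad\text{where }w_0=\sqrt{\lambda_2/\lambda_1}\text{ and }w_0-\frac1{w_0}=\frac{w-1/w}\gamma.$$
So the law of $\tau$ does not depend on $\rho$.

For $\rho=0$, the density of $\log W$ is proportional to $\cosh^{-k}$. The density of $\tau=\sinh\log W$ is then proportional to $(1+\tau^2)^{-(k+1)/2}$, so $\tau$ has the law of $\xi'/|Z|$. The bounds on $Q$ in Appendix A.1 give, for $u\ge0$,
$$\tfrac14(1+2u^2)^{-k/2}\le P(\tau\ge u)\le\tfrac12(1+u^2)^{-k/2}. \tag{9}$$

**Step 3: Upper bound.** From $W=\gamma\tau+\sqrt{1+\gamma^2\tau^2}$ we get $\gamma\tau\le W-1\le2\gamma\tau_+$. As $1-\rho\le\gamma$, the square root in (8) is at most $2\gamma(1+|\tau|)$. So (8) forces one of $\xi$, $a\tau$ and $\xi|\tau|$ to be at least $u=\Delta/6$.

The first two events have probabilities at most $\frac12(1+u^2/k)^{-k/2}$ and $\frac12(1+u^2/a^2)^{-k/2}$. For the third, use (9), the inequality $1+u^2/\xi^2\ge(1+u^2/k)/\max(1,\xi^2/k)$, and $E|\xi|^k\le k^{k/2}$:
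$$P(\xi|\tau|\ge u)\le\tfrac12E(1+u^2/\xi^2)^{-k/2}\le(1+u^2/k)^{-k/2}.$$
Adding the three bounds proves the upper bound.

**Step 4: Lower bound.** If $\xi,\tau\ge0$ and $\xi\sqrt{1+\tau^2}+a\tau\ge\Delta$, then (8) holds. Put $x=\Delta^2/\max(a^2,k)$, so that $x\le3\Delta^2/(a^2+d)$. There are three cases.

- If $a^2\ge k$, the event $\{\xi\ge0,\ \tau\ge\sqrt x\}$ implies (8). It has probability at least $\frac18(1+2x)^{-k/2}$.
- If $a^2<k$ and $x\le1$, use $\{\xi\ge\Delta,\ \tau\ge0\}$. It has probability at least $\frac18\exp(-kx)\ge\frac18(1+7x)^{-k/2}$.
- If $a^2<k$ and $x>1$, use $\{\xi\ge\sqrt k,\ \tau\ge\sqrt x\}$. It has probability at least $\frac1{16}\exp(-k)(1+2x)^{-k/2}\ge\frac1{16}(1+22x)^{-k/2}$.

Each case gives the stated lower bound. ∎

### A.6 Proof of Theorem 4.5

Rescale so that $\sigma_0=1$, and write $T=\hat\mu=\mu+Z$. By (3), outside an event of probability at most $2\exp(-d/8)$,
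$$|Z|\le2\sqrt d\qquad\text{and}\qquad|T|\ge\sqrt d/2. \tag{10}$$
Under (10), the first case in the definition of $\nu$ can occur only if $|\mu|\ge48D^2\sqrt d$. The second can occur only if $|\mu|\le A\sqrt d$.

**Step 1: The first case.** Let $\mu^\epsilon$ be $\mu$ soft-thresholded at level $\epsilon$. Since $\mu-\mu^\epsilon\in K$, we have $N(\theta)\le\langle\mu^\epsilon,\theta\rangle$, with equality at $\theta=\mu^\epsilon$. The hypotheses give $M^*\ge L/D>0$, so $M^*=|\mu^\epsilon|$. By superadditivity and $M_0\ge0$,
$$M(\mu+\mu^\epsilon)\ge\frac{M_0|\mu|+(M^*)^2}{|\mu|+M^*}=M_0+\frac{M^*(M^*-M_0)}{|\mu|+M^*}\ge M_0+\frac L{2D^2}.$$
Soft thresholding is $1$-Lipschitz, $|\mu+\mu^\epsilon|\ge|\mu|$, and $|M(\theta)-M(\theta')|\le2L|\theta-\theta'|/|\theta|$. Under (10) these facts give
$$M(T+\nu)-M(T)\ge\frac L{2D^2}-\frac{6L|Z|}{|\mu|}\ge\frac L{4D^2}.$$

**Step 2: The second case, reduced to an independent sum.** Under (10) we have $\|T\|_\infty\ge1/2$, so the threshold in the definition of $\nu$ equals $\eta$. Let $S=\{j:|T_j|\le\eta\}$, and let $T_S$ be $T$ with the coordinates outside $S$ set to zero. Then $T+\nu$ is a positive multiple of $\theta=T-\frac13T_S$. We have
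$$N(\theta)-N(T)=\frac13\sum_{j\in S}\big(\epsilon|T_j|-\mu_jT_j\big),\qquad0\le|T|-|\theta|\le\frac{2|T_S|^2}{\sqrt d}.$$
Also $L/D\le M^*-M_0\le|\mu|-M_0\le\epsilon\sqrt d$. Using $M(T)\ge-L\ge-D\epsilon\sqrt d$ and $6D\eta\le1/2$, we obtain
$$|\theta|\big(M(\theta)-M(T)\big)=N(\theta)-N(T)+M(T)\big(|T|-|\theta|\big)\ge\frac13\sum_{j=1}^dB_j, \tag{11}$$
where $B_j=\big(\frac\epsilon2|T_j|-\mu_jT_j\big)\mathbf 1\{|T_j|\le\eta\}$.

**Step 3: The sum is positive.** Assume $|\mu|\le A\sqrt d$. We bound $\sum_jB_j$ unconditionally, so the $B_j$ are independent. For $0\le x\le1$,
$$\varphi(x-\mu_j)+\varphi(x+\mu_j)\ge2\varphi(1)\exp(-\mu_j^2/2),\qquad\mu_j\big(\varphi(x-\mu_j)-\varphi(x+\mu_j)\big)\le\mu_j^2x.$$
Multiplying by $x$ and integrating over $[0,\eta]$ gives
$$EB_j\ge\tfrac19\epsilon\eta^2\exp(-\mu_j^2/2)-\tfrac13\eta^3\mu_j^2.$$
By Jensen's inequality, $\sum_j\exp(-\mu_j^2/2)\ge d\exp(-A^2/2)$. Moreover, $|\mu|^2\le A\sqrt d\,L\le AD\epsilon d$. The choice of $\eta$ now yields
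$$\sum_jEB_j\ge2\kappa\epsilon d,\qquad\kappa=\tfrac1{36}\eta^2\exp(-A^2/2).$$

Finally, $|B_j|\le\epsilon+|\mu_j|$ and $\sum_j(\epsilon+|\mu_j|)^2\le L^2\le D^2\epsilon^2d$. Hoeffding's inequality gives $\sum_jB_j\ge\kappa\epsilon d$, except with probability at most $\exp(-\kappa^2d/(2D^2))$. In the second case $|\theta|\le|T|\le A\sqrt d$, so (11) gives
$$M(\theta)-M(T)\ge\frac{\kappa\epsilon\sqrt d}{3A}\ge\frac{\kappa L}{3AD}.$$
Together with Step 1 and the probability of (10), this proves the theorem. ∎
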